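\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{{\mathbb R}}
\newcommand{\D}{{\mathcal D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\td}{\operatorname{td}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\head}[1]{\bigskip\noindent{\it #1}\par\nopagebreak\smallskip}
\newenvironment{pf}{\par\noindent{\sc Proof}: }{\hfill$\square$\par\medskip}

\begin{document}
\begin{center}
{\large\bf Recovering a set from its distances\\ to unobserved random points}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
{\small Points are drawn uniformly on a band around an unknown compact set $S\subset\R^d$, and only their distances to $S$ are recorded. If $S$ has polynomial volume, the law of these data depends on at most $d$ numbers. We prove that, for generic members of two large classes, the same law determines the whole set up to congruence.

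The first class consists of the regular unions of equal balls in $\R^3$, which approximate every solid with smooth connected boundary. Outside a null set of configurations, such a solid is identified from an arbitrarily thin band. It can be estimated from $n$ distances, in the Hausdorff metric modulo isometries, at the rate $n^{-1/2}$.

The second class consists of all compact sets in $\R^d$, $d\geq2$. A typical one, in the sense of Baire, is determined among all compact sets by its volume function on $[0,R]$ as soon as $R$ exceeds its connectivity radius. This threshold is sharp. For $d\geq 3$, almost every set of more than $d$ points is also determined by its volume function.}

\medskip
\noindent{\footnotesize{\bf AMS 2020 Subject Classification}: 52A38, 52C25, 62F12, 62G05.}

\noindent{\footnotesize{\bf Key words and phrases}: Volume function; identifiability; set estimation; union of balls; rigidity; remote sensing.}

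\section{Introduction}

\head{Some background: inference from the volume function}

For a nonempty compact set $S\subset\R^d$, let $\D(x,S)$ be the distance from $x$ to $S$ and let $B(S,r)=\{x:\D(x,S)\leq r\}$. The {\it volume function\/} of $S$ is $V_S(r)=\mu(B(S,r))$, where $\mu$ is Lebesgue measure.

Berrendero, Cholaquidis, Cuevas and Fraiman (2014) proposed a remote sensing model in which this function governs the data. They assumed that $V_S$ is a polynomial near $0$, as it is for sets of positive reach (Federer, 1959), and estimated the boundary measure and the integrated mean curvature. Cuevas and Pateiro-L\'opez (2018) and Cholaquidis, Cuevas and Moreno (2023) continued this programme, using the volume function of a sample drawn inside $S$.

The primary aim of set estimation, to recover $S$ itself, cannot be reached under the polynomial assumption. For instance, all convex bodies with the same intrinsic volumes produce the same data. We ask whether this is a limitation of distance data or of the assumption, and show that it is largely the latter.

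\head{The sampling model and the identification problem}

We keep the model of Berrendero {\it et al}. (2014). A width $R>0$ is given, and $X_1,\ldots,X_n$ are independent and uniform on $B(S,R)\setminus S$. We observe $D_i=\D(X_i,S)$, but not $X_i$. With $W_S=V_S-\mu(S)$, the distribution function of the data is
\[
F_S(r)=W_S(r)/W_S(R),\qquad 0\leq r\leq R.
\]
Thus $F_T=F_S$ if and only if, for some $c>0$,
\begin{equation}\label{same}
W_T=c\,W_S\quad\mbox{on }[0,R].
\end{equation}
Two ambiguities are built into the model. Congruent sets (reflections included) have the same law, and a union of $k$ distant copies of $S$ satisfies (\ref{same}) with $c=k$. This suggests the following notion.

\begin{definition}\label{det}
A member $S$ of a class $\mathcal C$ of compact sets is {\rm determined in $\mathcal C$ at width $R$} if, whenever $T\in\mathcal C$ satisfies (\ref{same}), the constant $c$ is an integer, and $T$ is congruent to $S$ when $c=1$.
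\end{definition}

Up to congruence, such an $S$ is the only member of $\mathcal C$ with its volume function on $[0,R]$. It can also be recovered from $F_S$ alone, as the member of $\mathcal C$ with this law whose band has the least volume. In particular, {\it two determined sets with the same law are congruent}.

We prove that almost every regular union of equal balls in $\R^3$ is determined in its class at every width, however small (Theorem \ref{solid}). We also prove that generic finite sets satisfying a mild combinatorial condition, and typical compact sets, are determined in the class of all compact sets once the band is wide enough (Theorems \ref{finite} and \ref{typical}). Theorem \ref{stat} turns these facts into estimators of the whole set.

\head{Some related work}

Heveling, Hug and Last (2004) showed that a planar compact set whose volume function is a polynomial on $[0,\infty)$ is convex, and that this fails for $d\geq3$. Cholaquidis (2026) described the germs at $0$ of the volume functions of simply connected planar domains with corners, and showed that such a germ need not reveal the topology. Kampf and Kiderlen (2013) expanded the volume function of certain finite sets at infinity. None of these results recovers the set.

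The closest uniqueness theorems concern point configurations. Boutin and Kemper (2004) recover a generic configuration from the unlabelled list of all its distances, and Gortler, Theran and Thurston (2019) from the unlabelled edge lengths of a globally rigid graph. Beers {\it et al}. (2024) give conditions for global identifiability from Vietoris--Rips barcodes, and for local identifiability from the barcodes of the parallel sets. Edelsbrunner {\it et al}. (2021) distinguish generic periodic sets by the volumes of the $k$-fold covered regions, for all $k$, by reading circumradii from singularities and gluing simplices.

Section \ref{points} also glues simplices, but it uses only $k=1$ and allows any compact competitor. In Section \ref{clusters} the volume function has no singularity at all in a thin band, and the surface is recovered from an analytic germ. Other borrowed ideas are credited where they are used.

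\head{The organization of the paper}

Section \ref{prelim} contains three lemmas on generic configurations. Section \ref{clusters} treats solids, Section \ref{points} finite and typical compact sets, and Section \ref{estimation} estimation. Section \ref{final} discusses the limits of the results.

\section{Some geometric preliminaries. Generic configurations}\label{prelim}

We write $d_H$ for the Hausdorff distance and $\Delta(S,T)=\inf_g d_H(gS,T)$, where $g$ runs over the isometries. Volume functions are continuous (Stach\'o, 1976). Also, $V_S(r-\eta)\leq V_T(r)\leq V_S(r+\eta)$ when $d_H(S,T)\leq\eta<r$. Hence $S\mapsto V_S(r)$ is continuous for each $r>0$.

\head{Counting parameters}

A finite set $Q\subset\R^d$ is {\it generic\/} if its coordinates are algebraically independent over $\mathbb Q$. Almost every configuration is generic. The {\it circumradius\/} of a simplex is taken within its affine hull. We call $Q$ {\it nondegenerate\/} if all its subsets of $2,\ldots,d+1$ points are affinely independent and have pairwise different circumradii. Let $\td(Q)$ be the transcendence degree over $\mathbb Q$ of the mutual distances of $Q$.

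\begin{lemma}\label{count}
If $Q\subset\R^d$ has $k\geq d$ points, then $\td(Q)\leq kd-d(d+1)/2$. Equality holds if $Q$ is generic. If equality holds, $Q$ is nondegenerate.
\end{lemma}

\begin{pf}
An isometry puts $Q$ in {\it normal position}, with the $i$-th point in the span of the first $i-1$ axes for $i\leq d$. This leaves $kd-d(d+1)/2$ coordinates and proves the bound. For generic $Q$ these coordinates are algebraic over the distances, and the coefficients of the isometry have transcendence degree at most $d(d+1)/2$. So equality holds.

In the case of equality, the remaining coordinates are algebraically independent. Each kind of degeneracy imposes on them a polynomial equation over $\mathbb Q$ which is not an identity. For the circumradii, this is seen by sending to infinity a point that belongs to only one of the two subsets.
\end{pf}

\begin{lemma}\label{fan}
Let $e_1,\ldots,e_k$, $k\geq3$, be distinct segments such that $e_i$ and $e_{i+1}$ share an endpoint $v_i$, with indices modulo $k$. Then either all the $v_i$ coincide, or the segments have at most $k$ endpoints in total.
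\end{lemma}

\begin{pf}
The segments form a connected graph with $k$ edges. If $v_{i-1}\neq v_i$, the two ends of $e_i$ are also joined through the other edges. The graph then has a cycle, hence at most $k$ vertices.
\end{pf}

\head{One number determines all the dihedral angles}

Let $\Sigma$ be an oriented closed triangulated surface. A {\it realization\/} $x$ places its vertices in $\R^3$ so that no triangle is collinear; self-intersections are allowed. Each triangle $t$ then has a unit normal $\nu_t$, and each edge $e$ has a length $\ell_e(x)$.

Let $e$ be a side of $t$ and $u$. Its {\it dihedral angle\/} $\theta_e(x)\in\R/2\pi{\mathbb Z}$ is the angle of the rotation about $e$ that starts in the direction $\nu_t$ and takes the half-plane of $t$ to that of $u$. The functions $\ell_e$ and $\exp(i\theta_e)$ are analytic and semialgebraic. They satisfy Schl\"afli's identity (see Alexander, 1985),
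\begin{equation}\label{schlafli}
\sum_e\ell_e\,d\theta_e=0.
\end{equation}
Indeed, if $m_{e,t}$ is the inner unit normal of the side $e$ within $t$, then $d\theta_e=\langle d\nu_t,m_{e,t}\rangle+\langle d\nu_u,m_{e,u}\rangle$, and $\sum_{e\subset t}\ell_em_{e,t}=0$.

The proof of the next lemma adapts the monodromy argument that Gaifullin and Ignashchenko (2018) used for the Dehn invariant of flexible polyhedra.

\begin{lemma}\label{angles}
Fix oriented closed triangulated surfaces $\Sigma,\Sigma'$ and a bijection $e\mapsto e'$ between their edges. Almost every realization $x$ of $\Sigma$ has the following property. Let $y$ be any realization of $\Sigma'$ with $\ell_{e'}(y)=\ell_e(x)$ for all $e$, and let $\delta_e$ be real numbers congruent to $\theta_e(x)-\theta_{e'}(y)$ modulo $2\pi$. If $\sum_e\ell_e(x)\delta_e=0$, then every $\delta_e$ is zero.
\end{lemma}

\begin{pf}
The pairs $(x,y)$ with equal edge lengths form a semialgebraic set. By analytic cell decomposition (see van den Dries and Miller, 1996, Section 4), it is a finite union of simply connected cells $C$ with the following property: $C$ projects onto a cell $O$ in the space of $x$, and there is an analytic semialgebraic diffeomorphism $O\times(0,1)^j\to C$ preserving $x$. We discard those $O$ that are not open, since they are null.

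On a remaining cell $C$, each function $\zeta_e=\exp i(\theta_e(x)-\theta_{e'}(y))$ has countably many continuous arguments $\delta_e$. So it is enough to treat one choice of them. Put $f=\sum\ell_e\delta_e$. By (\ref{schlafli}), applied to both surfaces, $df=\sum\delta_e\,d\ell_e$. Thus $f$ is an analytic function of $x$ alone. If it is not identically zero, we discard its zero set, which is null. It remains to prove that $f\equiv0$ implies $\delta_e\equiv0$.

Take any point of $C$. Keep its coordinates in $(0,1)^j$ fixed and move $x$ along a line $x+\tau v$. Then $\ell_e^2=\|x_e+\tau v_e\|^2$, where $x_e,v_e$ are the differences between the two ends of $e$. Choose $v$ so that $v_e$ is never parallel to $x_e$ and the ratios $\|v_e\|/\|x_e\|$ are all different. These real quadratics are then irreducible and pairwise nonproportional, so their complex roots are all distinct. Continuation around a root changes the sign of exactly one $\ell_e$. Hence the functions $\ell_e(\tau)$ are linearly independent over $\mathbb C$.

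The germs $\ell_e(\tau)$ and $\zeta_e(\tau)$ are algebraic, so they extend to meromorphic functions on one compact connected Riemann surface. Continue the identity $\sum\ell_e\delta_e=0$ along a closed path on this surface that avoids the zeros and poles. The $\ell_e$ return to their values, while $\delta_e$ increases by $2\pi n_e$, where $n_e$ is the winding number of $\zeta_e$. Therefore $\sum n_e\ell_e=0$, and every $n_e$ is zero. Thus $\zeta_e$ has no zeros, and is constant. So the $\delta_e$ are constant along the line, and linear independence gives $\delta_e=0$.
\end{pf}

\section{The solid model: identification from a thin band}\label{clusters}

\head{The basic geometric assumption: regular clusters}

Unions of equal balls are a classical device in set estimation (Devroye and Wise, 1980). Here they form the model. For $S=B(P,\eps)$, with $P\subset\R^3$ finite, the {\it patch\/} of $p\in P$ is $\Pi_p=\partial S\cap\partial B(p,\eps)$. The centre $p$ is {\it visible\/} if $\Pi_p\neq\emptyset$, and {\it hidden\/} otherwise.

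\begin{definition}
The solid $S=B(P,\eps)$ is a {\rm regular cluster} if
\begin{itemize}
\item[(C1)] whenever $\D(x,P)=\eps$, the vectors $x-p$ with $p\in P$ and $\|x-p\|=\eps$ are linearly independent;
\item[(C2)] $\partial S$ is connected;
\item[(C3)] each nonempty patch is a closed topological disc, each nonempty intersection of two patches is an arc with two endpoints, and each nonempty intersection of three is a point.
\end{itemize}
\end{definition}

By (C1), near a boundary point the relevant functions $\|x-p\|-\eps$ are part of a coordinate system. So $\partial S$ is a closed surface, on which the patches meet three at a time at the ends of the arcs.

Condition (C3) is the closed ball property of Edelsbrunner and Shah (1997). It makes the patches, arcs and triple points dual to the vertices, edges and triangles of a connected triangulated surface $\Sigma$ homeomorphic to $\partial S$. The visible centres realize $\Sigma$. By transversality, regularity and the combinatorial type of $\Sigma$ persist under small changes of $(P,\eps)$. In particular, the parameters of the regular clusters with $m$ balls form an open subset of $\R^{3m+1}$.

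The model contains solids of every genus and, approximately, of every shape.

\begin{proposition}
Let $K\subset\R^3$ be a compact domain with smooth connected boundary. There are regular clusters $S$, with $\partial S$ homeomorphic to $\partial K$, for which $d_H(S,K)$ and $d_H(\partial S,\partial K)$ are arbitrarily small.
\end{proposition}

\begin{pf}
Let $\nu$ be the outer normal. Take $\eps$ so small that $x+t\nu(x)$, with $x\in\partial K$ and $|t|\leq3\eps$, are coordinates. Let $P_0\subset\partial K$ be $\delta$-separated and $2\delta$-dense, where $\delta$ will tend to $0$. Let $P_1$ be a finite $\eps/4$-dense subset of $\{x\in K:\D(x,\partial K)\geq\eps/2\}$. We can choose them so that no four points of $P=P_0\cup P_1$ are concyclic. Then (C1) can fail only if $\eps$ is the circumradius of a subset of $P$, which an arbitrarily small change of $\eps$ excludes.

For small $\delta$, the set $S=B(P,\eps)$ lies between $B(K,\eps-3\delta)$ and $B(K,\eps)$, and $P_1$ is hidden. For $p\in\partial K$, the ball $B(p,\eps)$ touches $\partial B(K,\eps)$ only at $p+\eps\nu(p)$, where it is strictly more curved. Near that point its sphere is a graph $t=\eps-q_p(x)$, with $q_p(x)$ smooth in $(p,x)$ and comparable to $\|x-p\|^2$. Thus $\partial S$ is the graph of $\eps-\min_pq_p$ over $\partial K$, the minimum being taken over the nearby points of $P_0$. This proves everything but (C3).

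The patch $\Pi_p$ lies over the set where $q_p$ is minimal. This set is within $O(\delta)$ of $p$, and involves a bounded number of other centres, all within $O(\delta)$ of $p$. Suppose that (C3) fails at some patch $\Pi_p$ along a sequence $\delta\to0$. Magnify a chart at $p$ by $1/\delta$. After passing to a subsequence and making a linear change of coordinates, the other centres tend to distinct points $\xi_1,\ldots,\xi_k\in\R^2\setminus\{0\}$. The patch becomes the set $\{f_1\leq0,\ldots,f_k\leq0\}$ in the interior of a large fixed disc, where
\[
f_i=\delta^{-2}(q_p-q_{p_i})\longrightarrow 2\langle\,\cdot\,,\xi_i\rangle-\|\xi_i\|^2\quad\mbox{in }C^1.
\]

Eventually $f_i(0)<0$, and the radial derivative of $f_i$ is positive at its zeros. So the patch is star-shaped with a continuous radial function, and is a disc. Each set $\{f_i=0\}$ is an arc, $C^1$-close to a segment. On it, any other $f_j$ is strictly monotone if $\xi_j$ is not parallel to $\xi_i$, and has no zero if it is parallel. Hence $\Pi_p\cap\Pi_{p_i}$ is empty or a subarc, a single point being excluded by (C1), and triple intersections have at most one point. This contradiction proves (C3).
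\end{pf}

\head{The volume function of a cluster}

Let $t$ be a triangle of $\Sigma$, with circumcentre $c_t$ and circumradius $\rho_t$. By (C1), $\rho_t<\eps$. To a side $e$ of $t$ we attach two numbers: $a=\ell_e/2$, and the signed distance $h$ from $c_t$ to the line of $e$, positive when $c_t$ lies on the side of $t$. Thus $a^2+h^2=\rho_t^2$. For $s>\rho_t$ put $z=\sqrt{s^2-\rho_t^2}$ and
\[
g_{e,t}(s)=2as\arctan\frac hz-2s^2\Big(\arctan\frac{hs}{az}-\arctan\frac ha\Big).
\]
The next formula is a rearrangement of the Gauss--Bonnet computation used for molecular surfaces (Connolly, 1983).

\begin{proposition}\label{area}
For a regular cluster there are an orientation of $\Sigma$ and real representatives $\theta_e$ of its dihedral angles, continuous in $(P,\eps)$, such that $V_S'(r)=A_S(\eps+r)$ for small $r>0$, where
\begin{equation}\label{A}
A_S(s)=2\pi\chi_Ss^2+M_Ss+\sum_t\sum_{e\subset t}g_{e,t}(s),\qquad M_S=\sum_e\ell_e(\theta_e-\pi),
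\end{equation}
and $\chi_S$ is the Euler characteristic of $\Sigma$.
\end{proposition}

\begin{pf}
For $s=\eps+r$ close to $\eps$, the cluster $B(P,s)$ has the same $\Sigma$, and $V_S'(r)$ is its surface area. Its triple points are $x_t=c_t+z\nu_t$, where $\nu_t$ is a unit normal of $t$. Let $\psi_e$ be the angle of the arc dual to $e$. In each of the two adjacent patches, this arc has total geodesic curvature $-a\psi_e/s$.

The three exterior angles at $x_t$ are the angles of the spherical triangle with vertices $(x_t-p)/s$, where $p$ runs over the vertices of $t$. Their sum is $\pi+\Omega_t$, where $\Omega_t$ is the solid angle of $t$ seen from $x_t$. Now add the Gauss--Bonnet formulas of all patches. Since $\chi_S$ is the number of vertices minus half the number of triangles, the area is
\begin{equation}\label{GB}
2\pi\chi_Ss^2-s^2\sum_t\Omega_t+s\sum_e\ell_e\psi_e.
\end{equation}
Splitting $t$ into six signed right triangles at $c_t$, and computing their spherical excesses, gives
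\[
\Omega_t=2\sum_{e\subset t}\Big(\arctan\frac{hs}{az}-\arctan\frac ha\Big).
\]

Consider the circle in which the two spheres of $e$ meet. The third ball of $t$ covers an arc of it which is symmetric about the half-plane of $t$ and has half-angle $\beta_{e,t}=\pi/2-\arctan(h/z)$. Turning about $e$ from that half-plane in the direction $\nu_t$, we reach $x_t$, follow the arc dual to $e$ to the triple point $x_u$ of the other triangle, and arrive at $u$ from the side of $\nu_u$. So the normals $\nu_t$ orient $\Sigma$, and
\begin{equation}\label{theta}
\theta_e=\beta_{e,t}+\psi_e+\beta_{e,u}
\end{equation}
represents the dihedral angle. By continuity it does not depend on $s$. Substituting for $\Omega_t$ and $\psi_e$ in (\ref{GB}) gives (\ref{A}).
\end{pf}

For $0<a<\rho$, let $N_S(\rho,a)$ be the sum of $\sgn h$ over the pairs $e\subset t$ with $\rho_t=\rho$ and $\ell_e=2a$. The angle of $t$ opposite to $e$ is $\pi/2-\sgn(h)\arccos(a/\rho)$, and the three angles add up to $\pi$. Hence, whatever cancellations occur in $N_S$,
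\begin{equation}\label{number}
\#\{t:\rho_t=\rho\}=\frac2\pi\sum_{a<\rho}N_S(\rho,a)\arccos\frac a\rho.
\end{equation}

\begin{lemma}\label{germ}
If two regular clusters $S,T$ satisfy (\ref{same}) for some $R>0$, then their balls have the same radius, and $\chi_T=c\chi_S$, $M_T=cM_S$, $N_T=cN_S$.
\end{lemma}

\begin{pf}
We have
\[
\frac d{ds}\arctan\frac hz=-\frac{hs}{z(s^2-a^2)},\qquad
\frac d{ds}\arctan\frac{hs}{az}=-\frac{ha}{z(s^2-a^2)}.
\]
It follows that $s^2(g_{e,t}/s^2)'=-2a\arctan(h/z)$, and then that
\begin{equation}\label{algebraic}
\big(s^2(A_S/s^2)'\big)'=\sum_\rho\frac{2s}{\sqrt{s^2-\rho^2}}\sum_{a<\rho}N_S(\rho,a)\frac{a\sqrt{\rho^2-a^2}}{s^2-a^2}.
\end{equation}
The functions $1$ and $(s^2-\rho^2)^{-1/2}$, $\rho>0$, are linearly independent over the rational functions, because their branch points differ. So $A_S$ determines each inner sum in (\ref{algebraic}), and the residues of these sums give $N_S$. By (\ref{number}), $N_S\not\equiv0$. Hence $A_S$ is not a polynomial. The same holds for $T$.

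Let the radii of $S$ and $T$ be $\eps$ and $\eps+\eta$. By (\ref{same}) and analytic continuation of formula (\ref{A}), we have $A_T(s+\eta)=cA_S(s)$ for all $s>\eps$. For large $s$, each $g_{e,t}$ is a convergent power series in $s^{-2}$. Let $\kappa s^{-2j}$, with $j\geq1$ and $\kappa\neq0$, be the first term of negative degree in $A_T$. The coefficient of $s^{-2j-1}$ is $-2j\kappa\eta$ in $A_T(s+\eta)$, and $0$ in $A_S(s)$. Thus $\eta=0$ and $A_T=cA_S$. The coefficients of $s^2$ and $s$, together with (\ref{algebraic}), give the remaining claims.
\end{pf}

\head{The identification theorem}

\begin{theorem}\label{solid}
For every $m$, almost every $P\in(\R^3)^m$ has the following property. If $S=B(P,\eps)$ is a regular cluster, then at every width $R>0$ it is determined in the class of all regular clusters, with any radius and any number of balls. If moreover $\partial S$ is a topological sphere, every regular cluster $T$ with $F_T=F_S$ is congruent to $S$.
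\end{theorem}

\begin{pf}
We require that $P$ be generic, and that no subconfiguration of $P$ be exceptional in Lemma \ref{angles} for any of the countably many choices of surfaces and bijections. This excludes a null set. Let $T$ be a regular cluster satisfying (\ref{same}), with triangulated surface $\Sigma'$.

{\it Step 1: the triangles.} By Lemma \ref{count}, the edges of $\Sigma$ have different lengths, its triangles have different circumradii, and no $h$ vanishes. So the nonzero values of $N_S$ are $\pm1$, and $c$ is an integer by Lemma \ref{germ}. If $\partial S$ is a sphere, then $2c=\chi_T\leq2$ and $c=1$.

From now on let $c=1$. By (\ref{number}), for each triangle $t$ of $\Sigma$ there is exactly one triangle $t'$ of $\Sigma'$ with the same circumradius, and $\Sigma'$ has no others. Since $N_T=N_S$, the triangle $t'$ has the same three side lengths as $t$. Each $\ell_e$ therefore occurs exactly twice as a side of a triangle of $\Sigma'$, and so it is the length of exactly one edge $e'$. The bijections $t\mapsto t'$ and $e\mapsto e'$ preserve incidence.

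{\it Step 2: the angles.} The equality $M_T=M_S$ reads $\sum\ell_e(\theta_e-\theta_{e'})=0$. Lemma \ref{angles} gives $\theta_{e'}=\theta_e$ for every $e$.

{\it Step 3: the vertices.} Two triangles might still be glued in $\Sigma'$ with the ends of their common side interchanged. To exclude this, let $p$ be a vertex of $\Sigma$, with edges $e_1,\ldots,e_k$ and triangles $t_1,\ldots,t_k$ around it in cyclic order. Let $Q$ and $Q'$ be the sets of endpoints of the $e_i$ and of the $e_i'$. Then $Q'$ contains all the vertices of the $t_i'$.

Placing the $t_i$ one after another, we see that the distances of $Q$ are algebraic over the side lengths of the $t_i$ and the numbers $\cos\theta_{e_i}$. By Steps 1 and 2, these are algebraic over the distances of $Q'$. Hence $\td(Q')\geq\td(Q)=3k-3$, and $Q'$ has more than $k$ points by Lemma \ref{count}.

By Lemma \ref{fan}, the $e_i'$ have a common vertex $p'$. The $t_i'$ close up around $p'$, so they are all the triangles at $p'$. Within each triangle $t$, the map $p\mapsto p'$ is the one induced by the congruence of $t$ and $t'$. It is therefore an isomorphism of $\Sigma$ onto $\Sigma'$.

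{\it Step 4: the solid.} Let $G_t$ be the isometry of $\R^3$ that takes $t$ to $t'$ and $\nu_t$ to $\nu_{t'}$. If $t$ and $u$ share the edge $e$, then $G_t=G_u$ on $e$ by Step 3, and so $G_t=G_u$ by Step 2. Since $\Sigma$ is connected, all the $G_t$ are one isometry $G$.

The radii being equal, $G$ takes the visible balls and the triple points of $S$ to those of $T$. By (\ref{theta}) it also takes arcs to arcs. A patch is the disc bounded by its arcs on the side away from the neighbouring balls, so $G(\partial S)=\partial T$. Finally, $S$ is the union of $\partial S$ and the bounded component of its complement, and likewise for $T$. Thus $G(S)=T$.
\end{pf}

\section{Identification among all compact sets}\label{points}

\head{The volume function of a finite set}

Let $P\subset\R^d$ be any finite set. We recall some standard facts on Voronoi--Delaunay duality; see Edelsbrunner (1995), who obtains inclusion--exclusion formulas for $V_P$ from it.

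A {\it Delaunay cell\/} $\sigma$ is the convex hull of all the points of $P$ nearest to some point of $\R^d$. It has a circumcentre $c_\sigma$ in its affine hull and a circumradius $\rho_\sigma$. Its dual Voronoi face $\sigma^*$ consists of the points for which all vertices of $\sigma$ are nearest. This is a polyhedron of dimension $d-\dim\sigma$, whose affine hull is orthogonal to $\sigma$ and contains $c_\sigma$.

The facets of $\sigma^*$ are the $\tau^*$ with $\tau\supset\sigma$ and $\dim\tau=\dim\sigma+1$. The projection of $c_\sigma$ on the affine hull of $\tau^*$ is $c_\tau$. Put $h(\sigma,\tau)=\langle c_\tau-c_\sigma,u\rangle$, where $u$ is the outer unit normal of this facet. Then $h(\sigma,\tau)^2=\rho_\tau^2-\rho_\sigma^2$.

A {\it word\/} is a sequence $w=(a_1,\ldots,a_k)$ of $k\leq d$ positive numbers, possibly empty, and $|w|$ is its Euclidean norm. Define
\[
K_w=\{x\in\R^d:1\leq x_1/a_1\leq\cdots\leq x_k/a_k\},\qquad U_w(r)=\mu(K_w\cap B(0,r)),
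\]
with $K_\emptyset=\R^d$. Note that $U_w=0$ on $[0,|w|]$.

A {\it flag\/} is a chain $\sigma_0\subset\cdots\subset\sigma_k$ of Delaunay cells with $\dim\sigma_j=j$ and all $h_j=h(\sigma_{j-1},\sigma_j)$ nonzero. Its word is $(|h_1|,\ldots,|h_k|)$, which encodes the circumradii of its cells and has norm $\rho_{\sigma_k}$. Let $G_\sigma(\lambda)$ be the standard Gaussian measure of $\lambda(\sigma^*-c_\sigma)$ within its linear span, and let $\alpha_\sigma=\lim_{\lambda\to\infty}G_\sigma(\lambda)$. For a word $w$ of length $k$, set
\[
b_P(w)=(-1)^k\sum\alpha_{\sigma_k}\sgn(h_1\cdots h_k),
\]
where the sum is over the flags with word $w$.

The next result describes exactly what the volume function of a finite set contains.

\begin{proposition}\label{words}
(a) For every finite set $P$, we have $V_P=\sum_wb_P(w)U_w$.

(b) The functions $U_w$ with $|w|<R$ are linearly independent on $[0,R]$.

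Hence two finite sets satisfy $V_T=cV_P$ on $[0,R]$ if and only if $b_T(w)=c\,b_P(w)$ whenever $|w|<R$.
\end{proposition}

\begin{pf}
(a) Let $\phi_j$ be the standard Gaussian density in dimension $j$, and $\phi=\phi_1$. Since $\partial_\lambda[\lambda^j\phi_j(\lambda x)]=\operatorname{div}[\lambda^{j-1}\phi_j(\lambda x)x]$, the divergence theorem gives
\[
G_\sigma'(\lambda)=\sum_\tau h(\sigma,\tau)\,\phi(\lambda h(\sigma,\tau))\,G_\tau(\lambda).
\]
Integrating from $\lambda$ to $\infty$ and iterating, we get $\sum_{p\in P}G_p=\sum_wb_P(w)J_w$, where $J_\emptyset=1$ and
\[
J_w(\lambda)=\int_{\lambda\leq t_1\leq\cdots\leq t_k}\ \prod_{j=1}^ka_j\phi(a_jt_j)\,dt.
\]
The integral $J_w(\lambda)$ is the Gaussian measure of $\lambda K_w$. Therefore the transform
\[
V\longmapsto(2\pi)^{-d/2}\lambda^d\int_0^\infty e^{-\lambda^2r^2/2}\,dV(r)
\]
takes $U_w$ to $J_w$. It also takes $V_P$ to $\sum_pG_p$. Uniqueness of Laplace transforms gives (a).

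(b) We first show that the functions $y_w=e^{|w|^2\lambda^2/2}J_w$ are linearly independent over $\R(\lambda)$. The method is the usual one for iterated integrals; compare Deneufch\^atel {\it et al}. (2011). Write $av$ for the word $v$ preceded by the letter $a$. Then
\[
y_{av}'=|av|^2\lambda\,y_{av}-\phi(0)\,a\,y_v.
\]
Suppose that $\sum f_wy_w=0$ is a nontrivial finite relation with rational functions $f_w$. Choose it with the maximal length $k$ of its words as small as possible, and then with as few words of length $k$ as possible. Clearly $k\geq1$. Normalize it so that $f_{w_0}=1$ for a word $w_0=a_0v$ of length $k$.

Applying $d/d\lambda-|w_0|^2\lambda$ gives a relation in which $y_w$ has the coefficient
\[
f_w'+(|w|^2-|w_0|^2)\lambda f_w-\phi(0)\sum_aaf_{aw}.
\]
This relation has fewer words of length $k$, so all its coefficients vanish. For $w$ of length $k$, this forces $f_w=0$ unless $|w|=|w_0|$. In particular $f_{av}=0$ for $a\neq a_0$. For $w=v$ we then obtain $f_v'-a_0^2\lambda f_v=\phi(0)a_0$. No rational function solves this equation: comparing orders excludes poles, and comparing degrees excludes polynomials. This proves the independence of the $y_w$.

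Next, $U_w$ is analytic on $(|w|,\infty)$. Indeed, indicating the dimension by a superscript, slicing $K_{av}$ by the first coordinate gives
\[
U^{(d)}_{av}(r)=ar^d\int_{|av|}^rs^{-d-1}U_v^{(d-1)}\big(\sqrt{s^2-a^2}\big)\,ds,
\]
and induction on the length applies.

Now take a nontrivial relation on $[0,R]$ among the $U_w$ with $|w|<R$. Let $\rho$ be the least norm of a word in it. The part of the relation with $|w|=\rho$ vanishes on an interval $[0,\rho+\eta)$, hence everywhere by analyticity. Its transform is a nontrivial relation among the $y_w$, which is impossible.
\end{pf}

\head{Generic finite sets}

\begin{definition}\label{braced}
A generic finite set $P\subset\R^d$ is {\rm $R$-braced} if it is the vertex set of a family $\mathcal F$ of $d$-dimensional Delaunay simplices with circumradii less than $R$, any two of which are joined by a chain in $\mathcal F$ whose consecutive members share a facet. For $d=2$ we also require each shared side in the chain to have an endpoint that is surrounded by triangles of $\mathcal F$.
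\end{definition}

\begin{theorem}\label{finite}
Let $d\geq2$. Every generic $R$-braced set $P\subset\R^d$ is determined at width $R$ in the class of all compact sets. In particular, if $d\geq3$ and $m>d$, almost every set of $m$ points is, up to congruence, the only compact set with its volume function.
\end{theorem}

\begin{pf}
Let $P$ have $m$ points, and let the compact set $T$ satisfy $W_T=cW_P$ on $[0,R]$. For small $r$ we have $W_T(r)=cm\,\mu(B(0,r))$. If $\mu(T)$ were positive, the Brunn--Minkowski inequality would bound $W_T(r)/r$ away from zero. So $\mu(T)=0$. Moreover, any $k$ points of $T$ give $V_T(r)\geq k\,\mu(B(0,r))$ for small $r$. Thus $T$ is finite, with $cm$ points, and Proposition \ref{words} applies.

Consider words of length $d$. A $d$-dimensional cell has $\alpha_\sigma=1$, and flags come in pairs that differ only in $\sigma_0$. So $b_T(w)$ is an even integer. Since $P$ is nondegenerate, its cells are simplices, every chain of cells of dimensions $0,\ldots,d$ is a flag, and the word of such a flag determines $\sigma_1,\ldots,\sigma_d$. Therefore $b_P(w)=\pm2$ for these words. Those ending in a member of $\mathcal F$ have $|w|<R$, so $c$ is an integer.

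Let $c=1$. The first letter of the word of a flag is half the length of $\sigma_1$. So every edge length in $\mathcal F$ is a distance between points of $T$. Placing the simplices of $\mathcal F$ one after another shows that all distances of $P$ are algebraic over these lengths. Hence $\td(T)\geq\td(P)$. As $T$ also has $m$ points, it is nondegenerate by Lemma \ref{count}.

Consequently, for each $\sigma\in\mathcal F$ there is a unique Delaunay $d$-simplex $\sigma'$ of $T$ with the same circumradius. Matching flags by their words gives a bijection between the faces of positive dimension of $\sigma$ and $\sigma'$, preserving dimension, inclusion and circumradius. Match the vertices opposite to corresponding facets. This induces the given bijection of edges, so it extends to an isometry $g_\sigma$ with $g_\sigma(\sigma)=\sigma'$.

Let $\sigma,\tau$ be consecutive in a chain of Definition \ref{braced}, with common facet $f$. Then $\sigma'$ and $\tau'$ are different Delaunay simplices with common facet $f'$, so they lie on opposite sides of it. To prove $g_\sigma=g_\tau$ it is therefore enough to check equality on $f$. For $d\geq3$ this is clear, because $f$ has at least three vertices and its edge lengths are all different.

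For $d=2$, let $p$ be an endpoint of $f$ surrounded by $k$ triangles of $\mathcal F$, and let $e_1,\ldots,e_k$ be the edges at $p$. Let $Q$ and $Q'$ be the sets of endpoints of the $e_i$ and of the $e_i'$. As before, $\td(Q')\geq\td(Q)=2k-1$. By Lemmas \ref{count} and \ref{fan}, the $e_i'$ have a common endpoint. It equals both $g_\sigma(p)$ and $g_\tau(p)$, so $g_\sigma=g_\tau$ on $f$.

Thus a single isometry takes $P$ into $T$, and hence onto $T$. For the last assertion, take $R$ larger than all Delaunay circumradii, and let $\mathcal F$ be the whole Delaunay triangulation of the convex hull.
\end{pf}

\head{Typical compact sets}

The nonempty compact subsets of $\R^d$ form a complete metric space under $d_H$. The {\it connectivity radius\/}
\[
r_c(S)=\inf\{r>0:B(S,r)\mbox{ is connected}\}
\]
is a $1$-Lipschitz function on this space.

\begin{lemma}\label{dense}
Let $d\geq2$. Every compact set $S$ with $r_c(S)<R$ is a limit of generic $R$-braced sets.
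\end{lemma}

\begin{pf}
By approximation we may assume that $S$ is finite. Let $\Gamma$ be a Euclidean minimal spanning tree of $S$. Its edges are shorter than $2R$. By minimality, the closed ball having an edge as diameter contains no other point of $S$. So, for $x$ on an edge, every point of $S$ nearest to $x$ is an endpoint of that edge.

Take $\eta>0$ less than half of every distance in $S$. Put $K=B(S,\eta)$ and choose generic finite sets $P_j\to K$. Let $C_j$ consist of the points of $P_j$ whose Voronoi cells meet $\Gamma$. We claim that, for large $j$, the cell of every $p\in C_j$ lies in the open ball of radius $R$ about $p$.

Otherwise, by convexity of the cells and a passage to the limit, there are $q\in K$, $x\in\Gamma$ and $z$ with $\|z-q\|=R$, such that $q$ is a nearest point of $K$ to both $x$ and $z$. Then $q=a+\eta u$ and $z=q+Ru$ for some $a\in S$ and some unit vector $u$. Also $x=a+tu$ with $t\geq\eta$, and $a$ is a point of $S$ nearest to $x$. So $x$ lies on an edge from $a$ to a point $a+\ell u\in S$, with $\eta<\ell<2R$. This point is at distance $|R+\eta-\ell|<R$ from $z$, contradicting $\D(z,K)=R$.

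For large $j$, let $\mathcal F$ be the family of Delaunay $d$-simplices of $P_j$ with a vertex in $C_j$. Their circumcentres are the vertices of the bounded cells just considered, so their circumradii are less than $R$. Those at a given $p\in C_j$ surround $p$. They are connected through facets containing $p$, since the graph of a polytope is connected. The cells of $C_j$ cover the connected set $\Gamma$, and two of them that meet share a vertex. Hence $\mathcal F$ has the chains required in Definition \ref{braced}.

Let $P$ be the vertex set of $\mathcal F$. The members of $\mathcal F$ remain Delaunay simplices of $P$, so $P$ is generic and $R$-braced. It contains a point of $P_j$ nearest to each point of $S$. So $d_H(P,S)\leq2\eta$ for large $j$.
\end{pf}

The passage from a dense family to a residual one follows a pattern familiar in convex geometry; see Goodey, Schneider and Weil (1997).

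\begin{theorem}\label{typical}
Let $d\geq2$. There is a residual family $\mathcal G$ of compact subsets of $\R^d$, all of measure zero, such that each $S\in\mathcal G$ is determined in the class of all compact sets at every width $R>r_c(S)$. No compact set $S$ is so determined at a width $R<r_c(S)$.
\end{theorem}

\begin{pf}
Fix a rational $R>0$ and an integer $j\geq1$. Let $E_{R,j}$ be the family of sets $S$ for which there are a nonempty compact $T\subset B(0,j)$ and numbers $b\in[-j,j]$, $c\in[1/j,j]$ such that $V_T=b+cV_S$ on $(0,R]$, and
\[
\mbox{either}\quad\D(c,{\mathbb Z})\geq1/j,\qquad\mbox{or}\quad c=1\mbox{ and }\Delta(S,T)\geq1/j.
\]
This family is closed, because $(T,b,c)$ ranges over a compact space and $S\mapsto V_S(r)$ is continuous for $r>0$.

It contains no generic $R$-braced set $P$. For such a set, letting $r\to0$ would give $b=\mu(T)$ and $W_T=cW_P$, against Theorem \ref{finite}. By Lemma \ref{dense}, the family $E_{R,j}\cap\{r_c<R\}$ is therefore nowhere dense. So is the closed family $\{S:\mu(S)\geq1/j\}$. Let $\mathcal G$ be the complement of the union of all these families.

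If $S\in\mathcal G$ satisfies (\ref{same}) at a width greater than $r_c(S)$, it does so at a rational width $R>r_c(S)$. A violation of Definition \ref{det} would place $S$ in $E_{R,j}$ for large $j$.

Finally, if $R<r_c(S)$, then $S$ splits into two compact parts at distance greater than $2R$. Translating one of them far away changes the diameter and leaves $V_S$ unchanged on $[0,R]$.
\end{pf}

\section{Statistical results: estimating the whole set}\label{estimation}

Let $F_n$ be the empirical distribution function of $D_1,\ldots,D_n$. By the Dvoretzky--Kiefer--Wolfowitz inequality, $\|F_n-F_S\|_\infty$ is $O_P(n^{-1/2})$, and is almost surely $o(n^{-1/3})$.

\begin{theorem}\label{stat}
Fix $R>0$.
\begin{itemize}
\item[(a)] There is an estimator $\widehat S_n$, depending only on $R$ and $D_1,\ldots,D_n$, such that
\[
\Delta(\widehat S_n,S)=O_P(n^{-1/2})
\]
for every $m$ and almost every $(P,\eps)\in\R^{3m+1}$ for which $S=B(P,\eps)$ is a regular cluster.
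\item[(b)] For each $d\geq2$ there is such an estimator $\widetilde S_n$ with $\Delta(\widetilde S_n,S)\to0$ almost surely, for every generic $R$-braced set $S$ and every $S\in\mathcal G$ with $r_c(S)<R$.
\end{itemize}
\end{theorem}

\begin{pf}
(a) We first show that, for almost every parameter, there is a constant $C$ such that
\begin{equation}\label{inverse}
\Delta(S,T)\leq C\,\|F_S-F_T\|_\infty
\end{equation}
for all clusters $T$ with parameter close to that of $S$.

Work in a small ball of parameters on which $\Sigma$ is constant and Proposition \ref{area} holds for $r\leq r_0$, where $0<r_0\leq R$. A small motion of the hidden centres does not change the solid. Put the $v$ visible centres in normal position, starting with the vertices of a triangle. Their remaining coordinates, together with $\eps$, form a vector $\xi\in\R^k$, where $k=3v-5$. The map $(P,\eps)\mapsto\xi$ is an analytic submersion, and locally $\Delta(S,T)$ is at most a constant times the distance between the corresponding values of $\xi$.

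By (\ref{A}), the functions $\Phi_r(\xi)=F_S(r)/F_S(r_0)$, $0\leq r\leq r_0$, are analytic. Suppose that their gradients never span $\R^k$. On an open set where the span has maximal dimension, the rank theorem gives a curve through every point along which all the $\Phi_r$ are constant. Choose a point to which Theorem \ref{solid} applies. The nearby clusters on its curve satisfy (\ref{same}) at width $r_0$ with $c$ close to $1$. Hence $c=1$, and they are all congruent. This is impossible: a cluster determines its radius and visible centres, so a congruence class corresponds to finitely many $\xi$.

Thus, for some $r_1,\ldots,r_k$, the Jacobian of $(\Phi_{r_1},\ldots,\Phi_{r_k})$ is a nonzero analytic function. Off its zero set, the inverse function theorem gives (\ref{inverse}).

Call a parameter good if Theorem \ref{solid} and (\ref{inverse}) hold at it. By inner regularity, there are compact sets $\Theta_1\subset\Theta_2\subset\cdots$ of good parameters, in the disjoint union of the spaces $\R^{3m+1}$, that cover almost all regular clusters. Take the first $j$ such that
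\[
\min_{T\in\Theta_j}\|F_T-F_n\|_\infty\leq n^{-1/3},
\]
and let $\widehat S_n$ be a measurably chosen minimizer. If there is no such $j$, choose any set.

Suppose that $S$ lies in some $\Theta_j$, and let $j_0$ be the first index for which $\Theta_{j_0}$ contains a cluster with law $F_S$. By compactness, the procedure selects $j_0$ with probability tending to one. In that case $\|F_{\widehat S_n}-F_S\|_\infty\leq2\|F_n-F_S\|_\infty$.

Every member of $\Theta_{j_0}$ with law $F_S$ is congruent to $S$, since both are determined, and (\ref{inverse}) holds near it. Away from these members, $\|F_T-F_S\|_\infty$ is bounded below. By compactness, (\ref{inverse}) holds on all of $\Theta_{j_0}$ with a single constant. This proves (a).

(b) Consider the finite sets $T\subset{\mathbb Q}^d$ with $r_c(T)<R$ and $\|F_T-F_n\|_\infty\leq n^{-1/3}$. Let $\widetilde S_n$ be the first of them, in a fixed enumeration, for which $V_T(R)$ is within $1/n$ of the infimum. If there is none, choose any set.

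The sets $S$ in (b) have $\mu(S)=0$ and $r_c(S)<R$. So, almost surely for large $n$, all rational finite sets close enough to $S$ are admissible. Hence $V_{\widetilde S_n}(R)\leq V_S(R)+1/n$. Together with the connectedness of $B(\widetilde S_n,R)$, this bounds the diameters of the $\widetilde S_n$.

After translations, every subsequence thus has a further subsequence converging to a compact set $T$. The limit satisfies $V_T=cV_S$ on $(0,R]$ with $0<c\leq1$, which gives (\ref{same}). Since $S$ is determined, $c=1$ and $T$ is congruent to $S$.
\end{pf}

\section{Some final remarks}\label{final}

Theorem \ref{solid} has no planar analogue. Suppose that the boundary of a union of discs of radius $s$ is a single cycle of arcs, with consecutive centres at distances $\ell_1,\ldots,\ell_k$. Its length is $2\pi s+2s\sum\arcsin(\ell_i/2s)$. For $k\geq4$ the polygon of centres can be flexed without changing this function.

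Some extra condition is also needed for $d=2$ in Theorem \ref{finite}. Take two generic acute triangles on opposite sides of a common side, and reflect one of them in the perpendicular bisector of that side. Both sets of four points have these triangles as Delaunay cells, with all $\alpha_\sigma=1$. By Proposition \ref{words} they have the same volume function, yet they are not congruent. For $d=1$, the gaps of a finite set can be permuted freely.

Theorem \ref{finite} also bears on the inside sampling model. For $d\geq3$, a sample of more than $d$ points from a density is almost surely determined, up to congruence, by its empirical volume function. Reducing the data to this function on $[0,\infty)$ therefore loses nothing in any problem that is invariant under isometries.

Several questions remain open. Theorem \ref{solid} compares a cluster only with other regular clusters, and we have not treated unequal radii or $d>3$. For boundaries of positive genus, we do not know whether an exceptional regular competitor with $c\geq2$ can exist. Finally, the estimators of Section \ref{estimation} establish rates and consistency but are not practical algorithms. The constant in (\ref{inverse}) depends on the cluster, and we have no bound on its growth as the band narrows or the number of balls increases.

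\section*{References}

\begin{list}{}{\leftmargin .5cm\itemindent -.5cm\itemsep 0pt}

\item {\sc Alexander, R.} (1985). Lipschitzian mappings and total mean curvature of polyhedral surfaces. I. {\it Trans. Amer. Math. Soc.} {\bf 288}, 661--678.

\item {\sc Beers, D., Harrington, H.A., Leygonie, J., Lim, U.} and {\sc Theran, L.} (2024). Fibers of point cloud persistence. arXiv:2411.08201.

\item {\sc Berrendero, J.R., Cholaquidis, A., Cuevas, A.} and {\sc Fraiman, R.} (2014). A geometrically motivated parametric model in manifold estimation. arXiv:1411.3145.

\item {\sc Boutin, M.} and {\sc Kemper, G.} (2004). On reconstructing $n$-point configurations from the distribution of distances or areas. {\it Adv. in Appl. Math.} {\bf 32}, 709--735.

\item {\sc Cholaquidis, A.} (2026). Curved reentrant corners and polynomial parallel volume. arXiv:2607.24487.

\item {\sc Cholaquidis, A., Cuevas, A.} and {\sc Moreno, L.} (2023). On the notion of polynomial reach: a statistical application. arXiv:2307.00373.

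\item {\sc Connolly, M.L.} (1983). Analytical molecular surface calculation. {\it J. Appl. Cryst.} {\bf 16}, 548--558.

\item {\sc Cuevas, A.} and {\sc Pateiro-L\'opez, B.} (2018). Polynomial volume estimation and its applications. {\it J. Statist. Plann. Inference} {\bf 196}, 174--184.

\item {\sc Deneufch\^atel, M., Duchamp, G.H.E., Hoang Ngoc Minh, V.} and {\sc Solomon, A.I.} (2011). Independence of hyperlogarithms over function fields via algebraic combinatorics. In {\it Algebraic Informatics}, Lecture Notes in Comput. Sci. {\bf 6742}, 127--139. Springer.

\item {\sc Devroye, L.} and {\sc Wise, G.L.} (1980). Detection of abnormal behavior via nonparametric estimation of the support. {\it SIAM J. Appl. Math.} {\bf 38}, 480--488.

\item {\sc van den Dries, L.} and {\sc Miller, C.} (1996). Geometric categories and o-minimal structures. {\it Duke Math. J.} {\bf 84}, 497--540.

\item {\sc Edelsbrunner, H.} (1995). The union of balls and its dual shape. {\it Discrete Comput. Geom.} {\bf 13}, 415--440.

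\item {\sc Edelsbrunner, H., Heiss, T., Kurlin, V., Smith, P.} and {\sc Wintraecken, M.} (2021). The density fingerprint of a periodic point set. In {\it 37th International Symposium on Computational Geometry}. arXiv:2104.11046.

\item {\sc Edelsbrunner, H.} and {\sc Shah, N.R.} (1997). Triangulating topological spaces. {\it Internat. J. Comput. Geom. Appl.} {\bf 7}, 365--378.

\item {\sc Federer, H.} (1959). Curvature measures. {\it Trans. Amer. Math. Soc.} {\bf 93}, 418--491.

\item {\sc Gaifullin, A.A.} and {\sc Ignashchenko, L.S.} (2018). Dehn invariant and scissors congruence of flexible polyhedra. {\it Proc. Steklov Inst. Math.} {\bf 302}, 130--145.

\item {\sc Goodey, P., Schneider, R.} and {\sc Weil, W.} (1997). On the determination of convex bodies by projection functions. {\it Bull. London Math. Soc.} {\bf 29}, 82--88.

\item {\sc Gortler, S.J., Theran, L.} and {\sc Thurston, D.P.} (2019). Generic unlabeled global rigidity. {\it Forum Math. Sigma} {\bf 7}, e21.

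\item {\sc Heveling, M., Hug, D.} and {\sc Last, G.} (2004). Does polynomial parallel volume imply convexity? {\it Math. Ann.} {\bf 328}, 469--479.

\item {\sc Kampf, J.} and {\sc Kiderlen, M.} (2013). Large parallel volumes of finite and compact sets in $d$-dimensional Euclidean space. {\it Doc. Math.} {\bf 18}, 275--295.

\item {\sc Stach\'o, L.L.} (1976). On the volume function of parallel sets. {\it Acta Sci. Math.} {\bf 38}, 365--374.

\end{list}

\end{document}
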